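\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Rad}{\mathcal{R}_{S}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}

\title{Rademacher complexity under Jacobian regularization: corrected bounds with short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Li base their generalization theory for Jacobian regularized ReLU networks on four Rademacher complexity bounds, two for the cross entropy loss and two for the Jacobian penalty. We show that all four are false as stated, so that no proof at full strength exists, and we give short proofs of corrected bounds under the same hypotheses. For the loss, the constant $12$ is replaced by $2\sqrt2\,\kappa$ for an explicit ratio $\kappa$. In particular, the stated bound for $\ell_2$ regularization holds whenever no input is longer than $3\sqrt2$ times the root mean square length. For the penalty, integration over level sets gives a bound of order $\sqrt{BrPL/n}$ up to a logarithm. Here $B$ and $r$ bound the maximum and the mean of the penalty on the $n$ samples, $P$ is the number of parameters and $L$ is the depth. This proof needs no Lipschitz estimate, covering number, chaining or bound on the weights. The counterexamples show that, up to logarithms, the corrections cannot be avoided.
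\end{abstract}

\end{frontmatter}

\section{Introduction}

A penalty on the input-output Jacobian is a common way to make a neural network less sensitive to adversarial perturbations \citep{Hoffman}. \citet{WuLi} related this penalty to a first order expansion of the adversarial loss and studied how the penalized loss generalizes. Their main results, Theorems 1 and 2 of that paper, concern networks whose Jacobian penalty has a small mean on the sample. The first bounds the Rademacher complexity of the loss, and the second that of the penalty.

Their argument differentiates the loss and the penalties with respect to the weights, transfers a cover of the parameter ball to each function class, and evaluates an entropy integral. Two of these steps fail. The entropy integral is taken in the empirical $L_1$ metric, where it does not bound Rademacher averages. Moreover, the Jacobian of a ReLU network is treated as a Lipschitz function of the weights, although it is discontinuous. Each defect affects the conclusions as well as the proofs. We therefore do not prove the two theorems as printed. We disprove them, and prove corrected versions.

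This study makes three contributions. Firstly, we prove the two bounds for the loss with one explicit extra factor, which recovers the printed inequalities whenever the factor is at most $3\sqrt2$. Secondly, we replace the analysis of the Jacobian classes, the longest part of the original proof, by a count of level sets and one use of the Cauchy--Schwarz inequality. Both penalties are treated at once, and the weights may be unbounded. Thirdly, we construct two counterexamples, one for each defect, which match the corrected bounds up to logarithms. The two main theorems quote only Massart's inequality for finite classes and Warren's bound on sign patterns of polynomials.

\vskip 10pt
\textbf{Notations}. For a matrix $A$, we write $\|A\|_F$ and $\|A\|_{1,1}$ for the $\ell_2$ and $\ell_1$ norms of its entries. A function $u$ on the sample is identified with its vector of values $(u_1,\dots,u_n)$, and we put $P_nu=\frac1n\sum_i u_i$ and $\|u\|_n=(P_nu^2)^{1/2}$. A $\delta$-net of a class $U$ is a subset of $U$ within $\|\cdot\|_n$-distance $\delta$ of every member of $U$. Logarithms are natural.

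\section{Related works}

The setting is that of \citet{WuLi}, and we know of no later proof or correction of their bounds. Our techniques come from two established lines of work.

\textbf{Covering the parameter space}. For the loss we keep the plan of \citet{WuLi}, including their idea of controlling the output through the identity $f(x)=\nabla_xf(x)^\top x$, and carry it out in the $L_2$ metric. Their gradient calculation is replaced by a layer-by-layer perturbation, as in \citet{BFT} and \citet{Neyshabur}. The entropy integral is replaced by a short form of the chaining argument of \citet{Dudley}.

\textbf{Sign patterns and level sets}. Perturbation arguments for ReLU Jacobians pay for the inverse size of the pre-activations \citep{Nagarajan,WeiMa}. Counting activation patterns one layer at a time, a method of \citet{BMM} refined by \citet{BHLM}, avoids this cost. The work closest to our Theorem~\ref{thm-jac} is that of \citet{Yang}. They used this method to bound the pseudo-dimension of partial derivatives of ReLU networks, and passed through covering numbers to generalization bounds for Sobolev losses. We count the level sets of the penalty itself and integrate over the level, which removes the covering step and keeps the dependence on the mean penalty. Integration over level sets comes from the theory of relative deviation bounds \citep{Vapnik,Cortes}, and \citet{Peng} counts level sets in an analysis of adversarial training for shallow networks. Our second counterexample combines the bit extraction idea of \citet{BMM} with the tent map networks of \citet{Telgarsky}.

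\section{Problem setup}

Fix a sample $S=\{(x_i,y_i)\}_{i=1}^n$ with labels in $\{1,\dots,k\}$ and inputs $x_i\in\R^d$, not all zero, such that $\|x_i\|_\infty\le R_x$. Put
\[
X_1=P_n\|x\|_2,\qquad X_2=(P_n\|x\|_2^2)^{1/2},\qquad X_\infty=\max_i\|x_i\|_2 .
\]
Let $\sigma(t)=\max\{t,0\}$ and $L\ge2$. We consider the networks
\[
f_\Theta(x)=\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots),\qquad
\theta_l\in\R^{d_l\times d_{l-1}},\quad d_0=d,\quad d_L=k,
\]
and regard $\Theta=(\theta_1,\dots,\theta_L)$ as a vector in $\R^P$. A pre-activation is the input of a hidden unit. Let $D_l$ be the diagonal $0$--$1$ matrix marking the positive pre-activations of layer $l$ at $x$. The Jacobian is
\begin{equation}\label{eq-jac}
\nabla_xf(x)^\top=\theta_LD_{L-1}\theta_{L-1}\cdots D_1\theta_1,
\quad\text{so that}\quad f(x)=\nabla_xf(x)^\top x .
\end{equation}
\citet{WuLi} exclude zero pre-activations. Our upper bounds allow them, with \eqref{eq-jac} as the definition, and our counterexamples have none. The two penalties are
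\[
g_{1,f}(x)=\|\nabla_xf(x)\|_{1,1},\qquad g_{2,f}(x)=\|\nabla_xf(x)\|_F^2,
\]
and the loss is the cross entropy $\ell(v,y)=\log\sum_je^{v_j}-v_y$.

Let $\F$ be any set of networks with $\|\Theta\|_2\le R_\Theta$. For $q\in\{1,2\}$ and $r_q>0$, let $\F_{r_q}=\{f\in\F:P_ng_{q,f}\le r_q\}$, assumed nonempty. The classes to be studied are
\[
\ell_{\F_{r_q}}=\{\ell(f(x),y):f\in\F_{r_q}\},\qquad
\J_q=\{g_{q,f}:f\in\F_{r_q}\}.
\]
Write $B_q=\sup_{g\in\J_q}\max_ig(x_i)$. This requires no new hypothesis, since \eqref{eq-jac} and the AM--GM inequality give $B_2\le(R_\Theta^2/L)^L$ and $B_1\le\sqrt{kd}\,(R_\Theta^2/L)^{L/2}$. The number $B_q$ is also at most the constant of the same name in Proposition 3 of \citet{WuLi}.

\begin{definition}[Rademacher complexity]
For $U\subset\R^n$ and independent uniform signs $\xi_1,\dots,\xi_n$, set $\Rad(U)=\E\sup_{u\in U}\frac1n\sum_i\xi_iu_i$.
\end{definition}

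To state the claims under examination, put $\rho=R_\Theta/\sqrt{L-1}$ and
\begin{gather*}
K_\ell=\sqrt{2L}\,\rho^{L-1}X_1,\qquad K_1=\sqrt{Lkd}\,\rho^{L-1},\qquad K_2=2\sqrt L\,\rho^{2L-1},\\
a_1=r_1R_x,\qquad a_2=\sqrt{2r_2}\,X_2,\\
\Phi(a,K)=a\sqrt{\frac Pn}\left(\sqrt{\left|\log\frac{3R_\Theta K}{a}\right|}+\sqrt{\frac\pi2}\right).
\end{gather*}
Theorems 1 and 2 of \citet{WuLi} assert, respectively, that for $q=1,2$,
\begin{align}
\Rad(\ell_{\F_{r_q}})&\le12\,\Phi(a_q,K_\ell),\label{claim-loss}\\
\Rad(\J_q)&\le12\,\Phi(r_q,K_q).\label{claim-jac}
\end{align}
Their first theorem prints $\sqrt{\log|\cdot|}$ in place of $\sqrt{|\log\cdot|}$. The two agree whenever the former is real.

We shall use the following two classical facts.

\begin{proposition}\emph{\citep{Massart}}\label{prop-massart}
Every finite nonempty $U\subset\R^n$ satisfies
\[
\E\max_{u\in U}\sum_i\xi_iu_i\le\sqrt{2\log|U|}\,\max_{u\in U}\|u\|_2 .
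\]
\end{proposition}

\begin{proposition}\emph{(\citealp{Warren}; in this form, \citealp[Theorem 8.3]{AB})}\label{prop-warren}
Let $p_1,\dots,p_M$ be real polynomials of degree at most $D$ in $v\le M$ variables. The sign pattern $(\mathbf 1\{p_j(w)>0\})_{j\le M}$ takes at most $2(2eMD/v)^v$ values as $w$ ranges over $\R^v$.
\end{proposition}

\section{Main results}

All proofs are given in the appendix.

\subsection{Rademacher complexity of the standard loss}

The first lemma turns a net of parameters into a net of functions, and the second turns nets into a complexity bound.

\begin{lemma}\label{lem-lip}
If $\|\Theta\|_2,\|\Theta'\|_2\le R_\Theta$, then
\[
\|f_\Theta(x)-f_{\Theta'}(x)\|_2\le\sqrt L\,\rho^{L-1}\|x\|_2\|\Theta-\Theta'\|_2 .
\]
\end{lemma}

\begin{lemma}\label{lem-net}
Suppose that $\|u\|_n\le s$ for all $u\in U$, and that for each $j\ge1$ there is a $2^{-j}s$-net $U_j$ of $U$ with $\log|U_j|\le\alpha+\beta j$. Then $\Rad(U)\le2s\sqrt{2(\alpha+2\beta)/n}$.
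\end{lemma}

\begin{theorem}\label{thm-loss}
Let $\kappa_1=\max\{\sqrt{B_1/r_1},\,X_2/X_1\}$ and $\kappa_2=X_\infty/X_2$. For $q=1,2$,
\[
\Rad(\ell_{\F_{r_q}})\le2\sqrt2\,\kappa_q\,\Phi(a_q,K_\ell).
\]
In particular, \eqref{claim-loss} holds whenever $\kappa_q\le3\sqrt2$.
\end{theorem}

For $q=2$ the condition involves only the inputs. It holds, for instance, if they lie in $[0,1]^d$ and their entries have mean square at least $1/18$. For inputs of equal length, the constant $12$ improves to $2\sqrt2$. As in \eqref{claim-loss}, the output dimension enters only through $P$ and, for $q=1$, through $B_1$.

\subsection{Rademacher complexity of Jacobian regularization}

Although the penalties jump as the weights vary, they have few level sets on the sample. Put
\[
H=(L+1)(P+1)\log\bigl(8eL(P+1)n\bigr).
\]

\begin{lemma}\label{lem-count}
For each $q\in\{1,2\}$, there are at most $e^H$ sets of the form $\{i:g_{q,f_\Theta}(x_i)>t\}$ with $\Theta\in\R^P$ and $t\in\R$.
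\end{lemma}

A nonnegative function is the integral of the indicators of its level sets. Hence a single application of Proposition~\ref{prop-massart} controls the whole class.

\begin{theorem}\label{thm-jac}
For $q=1,2$, with or without a bound on the weights,
\[
\Rad(\J_q)\le\sqrt{\frac{2B_qr_qH}{n}} .
\]
\end{theorem}

Apart from logarithms, the differences from \eqref{claim-jac} are that $\sqrt{B_qr_q}$ replaces $r_q$ and $PL$ replaces $P$. If the exact rate $n^{-1/2}$ is wanted, the $\log n$ in $H$ can be removed by quoting a packing bound of \citet{Haussler}.

\begin{proposition}\label{prop-nolog}
There is an absolute constant $C$ such that, if $r_q\le B_q$,
\[
\Rad(\J_q)\le C\sqrt{\frac{B_qr_q\,PL\,\log P\,\log(eB_q/r_q)}{n}} .
\]
\end{proposition}

For the cross entropy, the surrogate robust losses of \citet{WuLi} are $\ell+\lambda\epsilon g_{q,f}$, where $\epsilon$ is the attack radius and $\lambda$ the regularization parameter. Since $\Rad$ is subadditive, Theorems~\ref{thm-loss} and~\ref{thm-jac} give
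\[
\Rad\bigl(\{\ell(f(x),y)+\lambda\epsilon g_{q,f}(x):f\in\F_{r_q}\}\bigr)
\le2\sqrt2\,\kappa_q\Phi(a_q,K_\ell)+\lambda\epsilon\sqrt{\frac{2B_qr_qH}{n}} .
\]
This holds for every sample. If $\F$ is fixed in advance and the surrogate loss is bounded, it can be inserted in the risk bound of \citet{BM}, with $r_q=\sup_{f\in\F}P_ng_{q,f}$. We make no claim about risk bounds for classes chosen after seeing the sample.

\section{Counterexamples}

In both examples the distribution, the architecture and all radii are fixed, and the sample is drawn independently with $n\to\infty$. The class $\F$ consists of the networks with $\|\Theta\|_2\le R_\Theta$ that have no zero pre-activation on the support of the distribution. The lower bounds remain true for any larger class.

\textbf{A small mean is not enough.} If $A$ contains a fraction $p$ of the sample, the class $\{0,\mathbf 1_A\}$ has $L_1(P_n)$ diameter $p$, but its complexity is of order $\sqrt{p/n}$. This rules out an entropy integral in $L_1(P_n)$, and one hidden unit is enough to realize the example.

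\begin{proposition}\label{prop-mean}
Let $0<p<1$, $d=d_1=1$, $k=L=2$, $R_\Theta=2$, $R_x=1$ and $r_1=r_2=2p$. Let $y=2$, and let $x=1$ with probability $p$ and $x=-\sqrt p$ otherwise. Almost surely, each of the four classes in \eqref{claim-loss} and \eqref{claim-jac} satisfies
\[
\liminf_{n\to\infty}\sqrt n\,\Rad\ge\sqrt p/7,
\]
whereas $\sqrt n$ times each right-hand side has a limit that is $O(p\sqrt{\log(1/p)})$ as $p\to0$. Thus, for small fixed $p$, all four inequalities fail for all large $n$.
\end{proposition}

Here $\kappa_1$ and $\kappa_2$ are of order $p^{-1/2}$, so Theorem~\ref{thm-loss} is attained up to a factor $O(\sqrt{\log(1/p)})$. In particular, no smaller power of $\kappa_q$ would do. If $-\sqrt p$ is replaced by $-1$, the same proof still refutes \eqref{claim-loss} for $q=1$ and \eqref{claim-jac} for both $q$. Normalizing the inputs therefore rescues only the inequality recovered after Theorem~\ref{thm-loss}.

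\textbf{Small weights can switch the Jacobian.} At $x=(0,1)$, the networks $\sigma(x^1+\eta x^2)$ and $\sigma(x^1-\eta x^2)$ have gradients $(1,\eta)$ and $0$ for every $\eta>0$. This contradicts Lemma 5 of \citet{WuLi}. A deep network can control such a switch by a long computation that uses arbitrarily little weight.

\begin{proposition}\label{prop-depth}
For every integer $m\ge1$ and every $0<p\le1$, there are an architecture with $L=d=m+2$, $k=1$, $P=20m-3$ and a distribution on $[0,1]^d$ with the following property. For $R_\Theta^2=L+1$ and $r_1=r_2=2p$, almost surely,
\[
\liminf_{n\to\infty}\sqrt n\,\Rad(\J_q)\ge m\sqrt p/4,\qquad q=1,2 .
\]
This remains true if $\F$ is restricted to networks whose penalties are at most $2$ on the support. For $p=1$, $\sqrt n$ times the right-hand side of \eqref{claim-jac} is $O(\sqrt{m\log m})$ as $m\to\infty$.
\end{proposition}

The case $p=1$ shows that \eqref{claim-jac} fails even if the penalty is at most $r_q$ at every sample point. For general $p$, the restricted class has $B_q\le2$, and $PL$ is of order $m^2$. Its complexity is thus at least a constant times $\sqrt{B_qr_qPL/n}$, which matches Theorem~\ref{thm-jac} and Proposition~\ref{prop-nolog} up to logarithms.

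\section{Conclusion}

The bounds of \citet{WuLi} do not hold as printed, but their qualitative message survives: a small mean Jacobian penalty limits the complexity of both the loss and the penalty. A correct bound must also account for concentration on a few sample points and, in the case of the penalty, for the depth. With these corrections the bounds have short proofs and are sharp in the worst case up to logarithms.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem-lip}]
Put $\delta=\|\Theta-\Theta'\|_2$ and pass from $\Theta$ to $\Theta'$ one layer at a time. Every intermediate parameter has norm at most $R_\Theta+\delta$. By the AM--GM inequality, the Frobenius norms of any $L-1$ of its layers have product at most $Q=((R_\Theta+\delta)/\sqrt{L-1})^{L-1}$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, changing layer $l$ moves the output by at most $Q\|x\|_2\|\theta_l-\theta_l'\|_F$. The sum over $l$ is at most $\sqrt L\,Q\|x\|_2\delta$. Apply this to $N$ equal pieces of the segment from $\Theta$ to $\Theta'$, add, and let $N\to\infty$, so that $Q\to\rho^{L-1}$.
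\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-net}]
Let $U_0=\{0\}$. Write each member of $U_j$ as a member of $U_{j-1}$ plus a remainder of norm at most $2^{1-j}s$. There are at most $|U_j|$ remainders, so Proposition~\ref{prop-massart} gives
\[
\Rad(U_j)\le\Rad(U_{j-1})+2^{1-j}s\sqrt{2(\alpha+\beta j)/n}.
\]
Also $\Rad(U)\le\Rad(U_j)+2^{-j}s$. Sum over $j$ and use concavity of the square root, with $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-loss}]
Subtracting a fixed function does not change $\Rad$, so consider $u_f=\ell(f(x),y)-\ell(0,y)$ for $f\in\F_{r_q}$. The gradient of $\ell(\cdot,y)$ is a difference of two probability vectors. Its $\ell_\infty$ norm is thus at most $1$ and its $\ell_2$ norm at most $\sqrt2$. By \eqref{eq-jac}, on the sample,
\[
|u_f|\le\|f(x)\|_1\le R_x\,g_{1,f},\qquad
u_f^2\le2\|f(x)\|_2^2\le2X_\infty^2\,g_{2,f}.
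\]
Hence $\|u_f\|_n\le R_x\sqrt{B_1r_1}$ if $q=1$, and $\|u_f\|_n\le\sqrt{2r_2}X_\infty$ if $q=2$. In both cases $\|u_f\|_n\le s:=\kappa_qa_q$. We also have $X_2\le\kappa_qX_1$, by definition if $q=1$ and because $X_2^2\le X_1X_\infty$ if $q=2$. So Lemma~\ref{lem-lip} gives
\[
\|u_{f_\Theta}-u_{f_{\Theta'}}\|_n\le\kappa_qK_\ell\|\Theta-\Theta'\|_2 .
\]
A maximal $(2^{-j}a_q/K_\ell)$-separated set of parameters of $\F_{r_q}$ therefore yields a $2^{-j}s$-net. With $t=R_\Theta K_\ell/a_q$, comparison of volumes bounds its size by $(1+2^{j+1}t)^P\le(2^j(\frac12+2t))^P$. Lemma~\ref{lem-net} now gives
\[
\Rad(\ell_{\F_{r_q}})\le2\sqrt2\,\kappa_qa_q\sqrt{P\log(2+8t)/n}.
\]
Finally, $2+8t\le\frac{14}3\max\{1,3t\}$ and $\log\frac{14}3<\frac\pi2$, so $\log(2+8t)\le|\log3t|+\frac\pi2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-count}]
Regard $(\Theta,t)$ as $v=P+1$ variables. At all sample points together, reveal in $L+1$ stages which of the following are positive: the pre-activations of layers $1,\dots,L-1$ in turn, then the entries of the Jacobians, and last the numbers $g_{q,f_\Theta}(x_i)-t$.

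Given the earlier outcomes, the quantities at each stage are fixed polynomials of degree at most $2L$. Indeed, the pre-activations of layer $l$ are $\theta_lD_{l-1}\cdots D_1\theta_1x_i$, the Jacobian is given by \eqref{eq-jac}, and stage $L$ resolves the absolute values in $\|\cdot\|_{1,1}$. Since $d_l\le P$ for $0\le l\le L$, each stage involves at most $M=nv^2$ polynomials, and we pad the list to this length with zeros. By Proposition~\ref{prop-warren}, the stage has at most $2(4eLnv)^v\le(8eLnv)^v$ outcomes. Thus there are at most $e^H$ sequences of outcomes, and the last outcome is the level set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-jac}]
Let $Z$ be the maximum of $|A|^{-1/2}\sum_{i\in A}\xi_i$ over the sets $A$ of Lemma~\ref{lem-count}, where the empty set contributes $0$. Then $Z\ge0$, and $\E Z\le\sqrt{2H}$ by Proposition~\ref{prop-massart}. For $g\in\J_q$ put $A_t=\{i:g(x_i)>t\}$, so that $\int_0^{B_q}|A_t|\,dt=\sum_ig(x_i)\le nr_q$. By the Cauchy--Schwarz inequality,
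\[
\sum_i\xi_ig(x_i)=\int_0^{B_q}\sum_{i\in A_t}\xi_i\,dt
\le Z\int_0^{B_q}\sqrt{|A_t|}\,dt\le Z\sqrt{B_q\,nr_q}.
\]
Take the supremum over $g$, take expectations, and divide by $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-nolog}]
The pseudo-dimension $V$ of $\J_q$ is the largest number of pairs $(z_i,t_i)$ for which the sets $\{i:g(z_i)>t_i\}$, $g\in\J_q$, include all subsets of the indices. The proof of Lemma~\ref{lem-count}, with the fixed $t_i$ in place of $t$, shows that $2^V\le(8eL(P+1)V)^{(L+1)(P+1)}$ if $V\ge1$. Since $2\le L\le P$, this gives $V=O(PL\log P)$.

The bound of \citet{Haussler} says that, for $0<\varepsilon\le1$, a class of $[0,1]$-valued functions of pseudo-dimension $V$ has at most $e(V+1)(2e/\varepsilon)^V$ members that are pairwise more than $\varepsilon$ apart in $L_1(P_n)$. Apply it to $\J_q/B_q$ with $\varepsilon=4^{-j}r_q/B_q$. As $\|g-g'\|_n^2\le B_qP_n|g-g'|$, a maximal separated set gives a $2^{-j}\sqrt{B_qr_q}$-net $U_j$ of $\J_q$ with
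\[
\log|U_j|\le\log(e(V+1))+V\log(2eB_q/r_q)+jV\log4 .
\]
Now use Lemma~\ref{lem-net} with $s=\sqrt{B_qr_q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-mean}]
A sum $W_N$ of $N$ independent signs has $\E W_N^2=N$ and $\E W_N^4\le3N^2$. H\"older's inequality $\E W_N^2\le(\E|W_N|)^{2/3}(\E W_N^4)^{1/3}$ therefore gives
\begin{equation}\label{eq-walk}
\E\max\{W_N,0\}=\tfrac12\E|W_N|\ge\sqrt{N/12}.
\end{equation}
Let $N$ be the number of inputs equal to $1$, so that $N/n\to p$ almost surely. Take the two networks with $\theta_1=1$ and $\theta_2=(b,0)^\top$, $b\in\{0,1\}$. Their pre-activation is $x\ne0$. Both penalties equal $b$ at $x=1$ and $0$ at $x<0$, so both networks belong to $\F_{r_q}$ for large $n$. Their losses agree at $x<0$ and differ by $\log\frac{1+e}2>\frac12$ at $x=1$.

Each of the four classes thus contains two functions whose difference is $c\,\mathbf 1\{x=1\}$ with $c\ge\frac12$. By \eqref{eq-walk}, its complexity is at least $\sqrt{N/48}/n$, which proves the lower bound.

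On the other side, $P=3$, $K_1=4$, $K_2=16\sqrt2$ and $K_\ell=4X_1$. Since $\sqrt p\le X_1\le X_2$ and $X_2^2\to p(2-p)$, both $X_1$ and $X_2$ have limits in $[\sqrt p,\sqrt{2p}]$. In the limit, the first argument of $\Phi$ is therefore between $2p$ and $3p$ in all four cases, and the logarithm is $O(\log(1/p))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-depth}]
Write inputs as $(z,c,w)\in\R\times\R\times\R^m$, and let $x_{ij}=(0,1,2^{-j}e_i)$, where $e_i$ is the $i$-th unit vector. Give probability $p/m^2$ to each $x_{ij}$ with $1\le i,j\le m$, and probability $1-p$ to $x_{1,m+1}$.

The tent map $T(u)=2\sigma(u)-4\sigma(u-\frac12)$ on $[0,1]$ has inverse branches $u/2$ and $1-u/2$. Fix $I\subset\{1,\dots,m\}^2$. For each $i$ there is an irrational $b_i\in(0,1)$ such that, for $1\le j\le m$,
\[
T^m(2^{-j}b_i)=T^{m-j}(b_i)>\tfrac12\quad\Longleftrightarrow\quad(i,j)\in I .
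\]
To find it, choose an irrational value for $T^{m-1}(b_i)$ on the required side of $\frac12$, and pull it back $m-1$ times along the required branches. At the remaining point, $T^m(2^{-m-1}b_1)=b_1/2<\frac12$.

For $\eta>0$, we build a network with $m$ hidden layers of width four and one more of width one. The first layer has pre-activations
\[
\bigl(z+\eta^{m+1}c,\ \ \eta c,\ \ \eta\,b^\top w,\ \ \eta(b^\top w-c/2)\bigr).
\]
In terms of the outputs $h_1,\dots,h_4$ of the preceding layer, layers $2,\dots,m$ have pre-activations
\[
\bigl(h_1,\ \ \eta h_2,\ \ \eta(2h_3-4h_4),\ \ \eta(2h_3-4h_4-h_2/2)\bigr),
\]
and layer $m+1$ has pre-activation $h_1+\eta(2h_3-4h_4-3h_2/2)$. The output weight is $1$. Thus $L=m+2$ and $P=4(m+2)+16(m-1)+4+1=20m-3$.

At $x_{ij}$, with $u=2^{-j}b_i$, induction shows that layer $l\le m$ has pre-activations
\[
\bigl(\eta^{m+1},\ \ \eta^l,\ \ \eta^lT^{l-1}(u),\ \ \eta^l(T^{l-1}(u)-\tfrac12)\bigr),
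\]
and that layer $m+1$ has pre-activation $\eta^{m+1}(T^m(u)-\frac12)$. None of these is zero, since $u$ is irrational. Their signs do not depend on $\eta$, and the last unit is active exactly when $(i,j)\in I$.

As $\eta\to0$, all weights tend to zero except for $L$ unit weights on the path from $z$ to the output. Hence $\|\Theta\|_2^2\to L<R_\Theta^2$. By \eqref{eq-jac}, both penalties at $x_{ij}$ tend to $\mathbf 1\{(i,j)\in I\}$, and so they are at most $2$ for small $\eta$.

Let $n_{ij}$ count the occurrences of $x_{ij}$ in the sample. Almost surely $n_{ij}/n\to p/m^2$ for $i,j\le m$, and so $\sum_{i,j\le m}n_{ij}<2pn$ for large $n$. The networks above then lie in $\F_{r_q}$ for small $\eta$. Consequently the closure of $\J_q$ contains the indicator of $\{x_{ij}:(i,j)\in I\}$ for every $I$. Choose $I$ to consist of the pairs at which the signs have positive sum. Then \eqref{eq-walk} gives
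\[
\sqrt n\,\Rad(\J_q)\ge\sum_{i,j\le m}\sqrt{\frac{n_{ij}}{12n}}
\ \longrightarrow\ m\sqrt{\frac p{12}}\ \ge\ \frac{m\sqrt p}4 .
\]
Finally, $\rho^2=1+2/(L-1)$, so $1\le\rho^{L-1}\le\rho^{2L-1}\le e^3$. For $p=1$ we have $r_q=2$ and $1\le3R_\Theta K_q/r_q=O(m^{3/2})$. Hence $\sqrt n\,\Phi(r_q,K_q)=O(\sqrt{m\log m})$.
\end{proof}

\end{document}
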